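\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem*{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}

\title{\bf Any Speed Advantage Suffices: Memoryless Finite-Time Tracking of Generic $d$-Rooted Formations, Globally in the Plane and Locally in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the followers in a formation must be when the common velocity of the leaders is unknown and bounded by $\gamma$. The followers are single integrators in $\mb R^d$. They measure relative positions in fixed, unaligned frames of the same handedness, and have no memory, clock or communication. The desired configuration is generic, and the directed sensing graph may contain cycles, provided that each follower has disjoint paths to all leaders. For every $v>\gamma$, we prove that there are control laws bounded by $v$, designed off-line, under which the formation is tracked exactly after a finite time. Convergence is global in the plane with two leaders and in $\mb R^d$ with $d+1$ leaders. It is local for $d\ge3$ with $d$ leaders. No law works for $v\le\gamma$. In contrast, on one five-agent graph, normalized complex-Laplacian laws with constant gains fail on an open set of targets for every given speed ratio.
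\end{abstract}

\section{Introduction}

A group that travels in formation has to spend part of its speed on keeping its shape. If the followers do not know where the leaders will turn next, they must be faster than the leaders, or they could never recover lost ground. The required speed ratio therefore limits how fast the whole group can travel. This paper asks whether that ratio has to depend on the size, the shape and the sensing graph of the formation.

We use the sensing model of distance-based formation control, in which each agent measures relative positions in its own coordinate frame \cite{Oh2015}. For leaders with constant velocity, integral action can be used \cite{Rozenheck2015}. For leaders with an arbitrary bounded velocity, signum feedback with a gain above the leader's speed gives exact consensus tracking on undirected graphs with a common frame \cite{Cao2012}. Vu, Trinh and Ahn \cite{Vu2020}, whose paper is the starting point of ours, brought this idea to distance-based formations with $d$ leaders. The gain of their signum term is just the bound $\gamma$ on the leaders' speed. Their result is local and concerns one family of acyclic graphs, in which a follower that has converged can serve as a leader for the next. A bearing-based counterpart for acyclic graphs is given in \cite{Trinh2021}.

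With directed cycles, no follower need converge first, and the natural gradient-type law can be unstable even for a formation at rest \cite{Theran2026}. Stabilizing gains are known for minimally persistent formations \cite{Yu2009}, complex Laplacians \cite{Lin2013} and affine formations \cite{Lin2016}. The standard way to obtain such gains is to make each agent much faster than the previous one, as in the Fisher--Fuller theorem \cite{Fisher1958} and in the hierarchy method of sliding-mode control \cite{Utkin1992}. This conflicts with a tight speed budget, because even the slowest follower must keep up with the leaders. The maneuvering laws of \cite{Zhao2018,Fang2023} handle time-varying leader velocities by feeding back the velocities of the neighbors. The recent frame-free law of \cite{Zhao2026} exchanges messages. We know of no earlier bound on the required speed ratio that is uniform over cyclic formations without a common frame.

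In this paper, we show that the threshold for the speed ratio is exactly one. We assume a generic target and disjoint paths from each follower to all leaders. Then, for every $v>\gamma$, there are static laws bounded by $v$ that give exact tracking in a time proportional to the initial error. The result is global in the plane with two leaders, which covers every minimally persistent graph with two leaders. It is also global in $\mb R^d$ with $d+1$ leaders, and it is local for $d\ge3$ with $d$ leaders.

The idea is to separate time scales without separating speeds. Each follower multiplies its sliding variable by a matrix that oscillates rapidly with its position relative to one neighbor. It keeps running at full speed, but along so winding a route that its net motion relative to that neighbor is as slow as we wish, whatever the leaders do. The pattern must become finer as the error decreases, and it disappears where the follower sees no error. There, a slow follower could be dragged along by faster ones. We show that dragging confines the responsible follower to a line, and that further oscillations block such motion. Superposing ever finer oscillations is borrowed from Nash's corrugations \cite{Nash1954}. Our linear error variables are those of \cite{Lin2013,Lin2016}, and our genericity argument uses the convex embeddings of \cite{Linial1988,Cheriyan1994}.

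Section 2 formulates the problem. Section 3 gives the control laws and their analysis. Section 4 shows on a five-agent example that the laws can fail at any given speed ratio without the oscillations. Section 5 concludes.

\section{Preliminaries}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm. For a stacked vector $r=(r_1,\dots,r_N)$ and an index set $S$, we write $r_S=(r_i)_{i\in S}$, and similarly $r_{>j}$ and $r_{\ge j}$. An empty subvector counts as zero. Block submatrices are written $M_{SS'}$. A real function $g$ \emph{rises by more than} $\theta$ if $g(t)-g(s)>\theta$ for some $s<t$. The \emph{oscillation} of a function is the diameter of its range. We identify $\mb R^2$ with $\mb C$ when convenient.

\subsection{Problem Formulation}
Consider followers $\mc F=\{1,\dots,N\}$ and leaders $\mc L=\{N+1,\dots,N+\ell\}$ with positions $p_i\in\mb R^d$, $d\ge2$. In the directed graph $\mc G$, follower $i$ has an edge to each member of its neighbor set $\mc N_i$, and the leaders have no outgoing edges. The \emph{view} of follower $i$ is the matrix $Y_i=[p_i-p_k]_{k\in\mc N_i}$. The follower has a constant, unknown frame $U_i\in SO(d)$, measures $U_i^\top Y_i$, and moves according to
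\begin{equation}\label{eq:model}
\dot p_i=U_i\,\phi_i(U_i^\top Y_i).
\end{equation}
The maps $\phi_i$ are bounded and Borel measurable. Solutions are understood in the sense of Filippov, and they exist for all $t\ge0$ \cite{Filippov1988}. Starred quantities refer to the desired configuration $p^*$. We distinguish three cases:
\[
\text{Case I: } \ell=d=2,\qquad \text{Case II: } \ell=d+1,\qquad \text{Case III: } \ell=d\ge3 .
\]

\begin{Assumption}\label{as:graph}
The graph is $\ell$-rooted: every follower has $\ell$ directed paths, one to each leader, that share only their first vertex.
\end{Assumption}

\begin{Assumption}\label{as:generic}
The configuration $p^*$ is generic: it lies outside the zero set of a nonzero polynomial that depends only on $\mc G$ and $d$.
\end{Assumption}

\begin{Assumption}\label{as:leaders}
The leaders satisfy $p_k(t)=p_k^*+\int_0^tf$, where $f$ is an unknown measurable function with $\|f(t)\|\le\gamma$, and $\gamma>0$ is known.
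\end{Assumption}

The polynomial is supplied by Lemma~\ref{lem:generic}. Since the frames are arbitrary, Assumption~\ref{as:leaders} covers every translation and rotation of the leaders' initial placement. The tracking error is $x_i=p_i-p_i^*-\int_0^tf$.

\begin{Problem}
Given a speed limit $v$, find laws with $\|\phi_i\|\le v$, and constants $C>0$ and $\rho\in(0,\infty]$, with the following property. For all frames and all admissible $f$, every solution with $\|x(0)\|<\rho$ satisfies $x(t)=0$ for all $t\ge C\|x(0)\|$.
\end{Problem}

After that time, all distances are correct, no part of the formation is flipped, and $\dot p_i=f$ almost everywhere (a.e.). Before it, the speed limit keeps $\|x(t)\|$ below a constant times $\|x(0)\|$, so the formation is also stable.

\section{Main Results}

\subsection{Proposed control laws}

Number the followers so that each $i$ has a neighbor $\pi(i)$, its \emph{parent}, which is a leader or a follower with a smaller index. Put $r_i=p_i-p_{\pi(i)}$. Then $r-r^*$ is an invertible linear function of the followers' errors, and every view is an affine function of $r$. The \emph{mismatch} of follower $i$ is
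\[
\sigma_i(Y)=\min_{U\in SO(d)}\|Y-UY_i^*\|_F .
\]
It is Lipschitz and does not depend on the frame.

\subsubsection*{Sliding variables}
For generic $p^*$, we have $r_i^*\ne0$ and $\operatorname{rank}Y_i^*\ge\ell-1$. Let $F_i(Y)$ minimize $\|Y-FY_i^*\|_F$, where $F$ ranges over $\mb C$ in Case I, over $\mb R^{d\times d}$ in Case II, and over $SO(d)$ in Case III. For a vector $w_i=(w_{ik})_{k\in\mc N_i}$ of positive weights with sum one, define
\[
e_i=\big(Y_i-F_i(Y_i)Y_i^*\big)w_i .
\]
In Cases I and II, $e_i$ is a fixed combination of the columns of $Y_i$, with complex and real coefficients, respectively. In Case III, $SO(d)$ acts freely on the orbit of $Y_i^*$, so $F_i$ and $e_i$ are smooth where $\sigma_i$ is small. In all cases $e_i(UY)=Ue_i(Y)$ for $U\in SO(d)$, and $e_i=0$ when $\sigma_i=0$.

The derivative of $Y-F_i(Y)Y_i^*$ at $Y_i^*$ is the orthogonal projector $\Pi_i$ onto the normal space of the set $\{FY_i^*\}$. It is a rational function of $p^*$, regular wherever $\operatorname{rank}Y_i^*\ge\ell-1$. Let $M$ be the Jacobian of $e=(e_1,\dots,e_N)$ with respect to $r$ at $r^*$.

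For $j\in\mc F$ and a nonempty set $T\subseteq\{1,\dots,j-1\}$, we always write $R=\{1,\dots,j-1\}\setminus T$. In Case III, let $\mc K_{j,T}$ be the space of variations $a$ of $r$ such that
\[
a_R=0,\qquad (Ma)_{>j}=0,\qquad \Pi_i\,\delta Y_i=0\quad(i\in T),
\]
where $\delta Y_i$ is the variation of $Y_i$ caused by $a$. The last condition says that the views of the followers in $T$ only rotate.

\begin{Lemma}\label{lem:generic}
Under Assumption~\ref{as:graph}, the weights can be chosen so that for generic $p^*$:
\begin{itemize}
\item[(a)] $M_{SS}$ is nonsingular for every nonempty $S\subseteq\mc F$;
\item[(b)] in Case III, for all $j$ and $T$, either $a_T=0$ for all $a\in\mc K_{j,T}$, or $\dim\mc K_{j,T}\le1$.
\end{itemize}
\end{Lemma}

\begin{proof}
Place the leaders at affinely independent points, and let $H$ be the span of their differences. Place the followers at the solution of $p_i^\circ=\sum_kw_{ik}p_k^\circ$. By the maximum principle, this system is nonsingular whenever the weights are nonnegative and every follower reaches a leader along edges of positive weight.

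Fix $i$ and its $\ell$ disjoint paths. Give weight $1/\ell$ to their first edges, weight one to their other edges, and weight one to the parent edge of every follower off the paths. Then $\ell$ neighbors of $i$ coincide with the $\ell$ leaders, so the columns of $Y_i^\circ$ span $H$. Since $p^\circ$ is rational in the weights, there are positive weights for which this holds for all $i$ at once. Fix such weights.

(a) It suffices to check $p^*=p^\circ$. There $Y_i^*w_i=0$, so $(\Pi_i\delta Y_i)w_i=\delta Y_iw_i$. Write a variation as $a_i=\xi_i-\xi_{\pi(i)}$, with $\xi=0$ on $\mc L$. Then $(Ma)_i=\xi_i-\sum_kw_{ik}\xi_k$. If $a$ is supported in $S$ and $(Ma)_S=0$, every $\xi_i$ is an average of neighboring values with positive weight on the parent. The maximum principle gives $\xi=0$.

(b) Let $S=T\cup\{j+1,\dots,N\}$, so that $(Ma)_S=0$ on $\mc K_{j,T}$. Let $\mc G'$ be the graph in which members of $S$ keep all their edges and the other followers keep only the parent edge.

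Suppose first that no member of $T$ reaches $j$ in $\mc G'$. Let $P$ be the set of followers other than $j$ that do not reach $j$. For $i\in S'=S\cap P$, the view $Y_i$ depends only on $r_P$, and $a$ vanishes on $P\setminus S\subseteq R$. Hence $M_{S'S'}a_{S'}=0$. Since $T\subseteq S'$, part (a) gives $a_T=0$.

Now suppose that some member of $T$ reaches $j$. By semicontinuity of rank, it suffices to prove $\dim\mc K_{j,T}\le1$ at $p^*=p^\circ$. There $\xi_k=h_ka_j$, where $h_k$ is the expected number of visits to $j$ of the random walk on $\mc G'$ started at $k$, with transition probabilities $w_{ik}$ at $i\in S$. The smallest $i$ with $h_i>0$ satisfies $i<j$ and $h_{\pi(i)}=0$, so $i\in T$. Its view only rotates, hence
\[
(h_k-h_{k'})\,a_j^\top(p_k^\circ-p_{k'}^\circ)=0\qquad\text{for all }k,k'\in\{i\}\cup\mc N_i .
\]
Since $h$ is not constant on this set, the pairs with $h_k\ne h_{k'}$ form a connected graph on it. Therefore $a_j\perp H$. Finally, $\dim H=d-1$, and $a_j$ determines $a$.
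\end{proof}

With $S=\{i+1,\dots,N\}$, let
\[
K_i=\big(M_{ii}-M_{iS}M_{SS}^{-1}M_{Si}\big)^{-1}.
\]
In Cases I and II, $K_i$ is a complex or real scalar, and we set $z_i=K_ie_i$. In Case III, we set $z_i=F_iK_iF_i^\top e_i$, multiplied by a cutoff function of $\sigma_i$ that equals one near zero. Then $z_i$ is locally Lipschitz, $z_i(UY)=Uz_i(Y)$, and $z_i=0$ when $\sigma_i=0$.

\subsubsection*{Corrugations}
The next lemma gives a change of coordinates in which no short curve can travel a unit distance while moving monotonically in some direction.

\begin{Lemma}\label{lem:psi}
For every $L\ge1$ there are constants $\Lambda=\Lambda(L)\ge1$ and $\theta>0$, and a smooth family of diffeomorphisms $\Psi_s$ of $\mb R^d$, $s\in[0,1]$, such that:
\begin{itemize}
\item[(a)] $\Psi_0$ is the identity, and $\|\Psi_s(y)-y\|$, $\|\partial_s\Psi_s\|$, $\|D\Psi_s\|$, $\|(D\Psi_s)^{-1}\|$ are at most $\Lambda$;
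\item[(b)] for every unit vector $\omega$ and every $L$-Lipschitz curve $y:[0,1]\to\mb R^d$ with $\|y(1)-y(0)\|\ge1$, the function $\omega^\top\Psi_1(y(t))$ rises by more than $\theta$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\alpha_k=(10d)^{-k}$ and $\theta=(10d)^{-3d}$. Starting from the coordinates $y_1,\dots,y_d$ of $y$, define
\begin{equation}\label{eq:shear}
y_{k+1}=y_{k+1-d}+s\,\alpha_k\sin(y_k/\beta_k),\qquad k=d,\dots,3d-1,
\end{equation}
and $\Psi_s(y)=(y_{2d+1},\dots,y_{3d})$. Each step is a shear followed by a cyclic permutation, so (a) holds for any positive $\beta_k$. Reading the indices of $\omega$ modulo $d$, we have
\begin{equation}\label{eq:sum}
\omega^\top\Psi_1(y)=\omega^\top y+\sum_{j=d}^{3d-1}\omega_{j+1}\alpha_j\sin(y_j/\beta_j).
\end{equation}
Choose the $\beta_k$ in increasing order of $k$, with $s=1$. Along all $L$-Lipschitz curves and for all $\omega$, let $L_k$ bound the Lipschitz constants of $y_1,\dots,y_k$ and of the right side of \eqref{eq:sum} truncated to $j<k$. This number depends only on $L$, $d$ and the earlier $\beta_j$. Take $\beta_k$ with $2\pi\beta_k(2+\sqrt d\,L_k/\alpha_k)\le\theta$.

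We claim the following. Suppose that $g=B\sin(y_k/\beta_k)+g_1+g_2$ does not rise by more than $\theta$ on $[0,1]$, where $|B|\ge\alpha_k/\sqrt d$, $g_1$ is $L_k$-Lipschitz, and $|g_2|\le\sum_{j>k}\alpha_j$. Then $y_k$ has oscillation at most $\theta$.

Indeed, $|g_2|\le|B|/4$ and $\theta\le|B|/2$. Whenever the sine term goes from $-|B|$ to $|B|$, the function $g_1$ must therefore fall by at least $|B|$. This can happen on at most $L_k/|B|$ disjoint intervals. A change of $y_k$ by $2\pi\beta_k(n+1)$ produces at least $n$ such intervals. Thus the oscillation is at most $2\pi\beta_k(2+L_k/|B|)\le\theta$.

Now suppose that \eqref{eq:sum} does not rise by more than $\theta$ along the curve. Choose $k\in\{2d,\dots,3d-1\}$ with $|\omega_{k+1}|\ge1/\sqrt d$. By the claim, $y_k$ has oscillation at most $\theta$. Applying the claim to $y_k=y_{k-d}+\alpha_{k-1}\sin(y_{k-1}/\beta_{k-1})$ gives the same bound for $y_{k-1}$, and so on down to $y_{d+1}$. Since $|y_{d+j}-y_j|\le\alpha_d$ for $j\le d$, we obtain $\|y(1)-y(0)\|\le\sqrt d(\theta+2\alpha_d)<1$.
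\end{proof}

\subsubsection*{The law}
A \emph{command} for follower $i$ is a locally Lipschitz map $c_i$ from $\{Y:\sigma_i(Y)>0\}$ to $\mb R^d$. It is evaluated at the measured view $U_i^\top Y_i$, one column of which is $r_i^i=U_i^\top r_i$. With $\varepsilon=(v-\gamma)/N$, the proposed law is
\begin{equation}\label{eq:law}
\phi_i=-(\gamma+i\varepsilon)\frac{c_i}{\|c_i\|}\quad\text{if }\sigma_i>0\text{ and }c_i\ne0,\qquad \phi_i=0\quad\text{otherwise}.
\end{equation}
The command is obtained from $z_i$ by finitely many operations of two kinds.

Fix a smooth function $\chi:\mb R\to[0,1]$ with support in $(1,4)$ and equal to one on $[1.2,3.5]$. For $b\in\{1,2\}$ and $n\in\mb Z$, \emph{shell} $n$ of \emph{family} $b$ is the set $1<\sigma_i/(b4^n)<4$. Its \emph{plateau} is the set $1.2<\sigma_i/(b4^n)<3.5$. The plateaus of the two families together cover $\{\sigma_i>0\}$.

An operation uses one family and a sequence of \emph{scales} $\lambda_n>0$. On shell $n$, with $s=\chi(\sigma_i/(b4^n))$, it replaces $c_i$ by
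\begin{align}
&D\Psi_s(r_i^i/\lambda_n)^\top c_i &&\text{(an \emph{$L$-corrugation}), or}\label{eq:corr}\\
&c_i+s\,\lambda_n\operatorname{tri}(r_i^i/\lambda_n^2) &&\text{(a \emph{ripple}).}\label{eq:ripple}
\end{align}
Here $\Psi_s$ is the family of Lemma~\ref{lem:psi} for the given $L$, and $\operatorname{tri}$ takes the distance of each component to the nearest integer. Outside the shells, $c_i$ is unchanged. The result is again a command, and a corrugation does not change its zeros.

Given numbers $0<\eta_1\le\dots\le\eta_N=1$, form the following list. A \emph{pair} consists of one operation for each of the two families.
\begin{enumerate}
\item For each $i\in\mc F$: a pair of $(1/\eta_i)$-corrugations of $c_i$, and then a pair of ripples of $c_i$.
\item For $j=N,N-1,\dots,2$, and for each such $j$, for $k=1,\dots,j-1$: a pair of $1$-corrugations of $c_j$, called pair $(j,k)$.
\end{enumerate}
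Number the operations $1,\dots,Q$ in this order. They are applied in the reverse order: $c^{(Q)}=z$, and $c^{(q-1)}$ is the result of applying operation $q$ to $c^{(q)}$. The law \eqref{eq:law} uses $c^{(0)}$. The numbers $\eta_i$ and the scales are selected in the analysis.

\subsection{Stability analysis}

\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{as:graph}--\ref{as:leaders}, in each of Cases I--III, the Problem is solvable if and only if $v>\gamma$. For $v>\gamma$, it is solved by \eqref{eq:law} with suitable $\eta_i$ and scales. One can take $\rho=\infty$ in Cases I and II. In Case III, $\rho>0$ may depend on $\mc G$, $p^*$, $\gamma$ and $v$.
\end{Theorem}

The proof needs four more lemmas. In them, we assume $v>\gamma$ and choose the unit of time so that $v=1/2$. The first lemma collects the geometric facts. Given a closed region $\Omega\subseteq\mb R^{dN}$, a \emph{path} consists of frames $U_1,\dots,U_N$ and a curve $r(t)$ in $\Omega$ whose components $r_i$ are $1$-Lipschitz.

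\begin{Lemma}\label{lem:geom}
There is $C_0\ge1$ such that, for every $\kappa>0$, the following holds with $\Omega=\mb R^{dN}$ in Cases I and II, and with a small closed ball $\Omega$ about $r^*$ in Case III.
\begin{itemize}
\item[(a)] On $\Omega$, the map $z$ is $C_0$-Lipschitz and vanishes only at $r^*$.
\item[(b)] Along a path, $\|\dot z_j-\dot r_j\|\le C_0\max_{i<j}\|\dot r_i\|+\kappa$ a.e.\ on every interval on which $z_{>j}=0$. The maximum is zero if $j=1$.
\item[(c)] Given $j$ and $T$, let $\mc C=\{r\in\Omega:\sigma_T=0,\ z_{>j}=0\}$. For each $\bar r\in\mc C$ there are a neighborhood $\mc O$ and a subspace $\mc K$ such that every difference $\Delta$ of two points of $\mc C\cap\mc O$ satisfies
\begin{equation}\label{eq:contact}
\operatorname{dist}(\Delta,\mc K)\le C_0\|\Delta_R\|+\kappa\|\Delta\|.
\end{equation}
Moreover, either $a_T=0$ for all $a\in\mc K$, or $\mc K$ is spanned by a unit vector $a$ with $\|a_j\|,\|a_T\|\ge1/C_0$.
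\end{itemize}
\end{Lemma}

\begin{proof}
The Jacobian of $z$ equals the nonsingular matrix $\operatorname{diag}(K_i)M$ in Cases I and II. In Case III, it is as close to that matrix as we wish on a small ball. This gives (a). Eliminating $\dot r_{>j}$ from $\dot z_{>j}=0$ and using the definition of $K_j$ gives (b).

For (c) in Case III, consider the smooth map $G(r)=\big(r_R,\,e_{>j},\,(Y_i-F_iY_i^*)_{i\in T}\big)$, and let $\mc K=\ker DG(r^*)=\mc K_{j,T}$. The increment of $G$ between two points of $\mc C$ has norm $\|\Delta_R\|$. Also, $\operatorname{dist}(\Delta,\mc K)$ is at most a constant times $\|DG(r^*)\Delta\|$. Hence \eqref{eq:contact} holds on a small ball. By Lemma~\ref{lem:generic}(a), a nonzero $a\in\mc K$ has $a_j\ne0$. The alternative then follows from Lemma~\ref{lem:generic}(b).

In Cases I and II, $e=M(r-r^*)$, and $e_S=0$ on $\mc C$ for $S=T\cup\{j+1,\dots,N\}$. By Lemma~\ref{lem:generic}(a), $\Delta_k=b_k\Delta_j+O(\|\Delta_R\|)$ for all $k$, with fixed scalars $b_k$ and $b_j=1$. If $b_T=0$, take $\mc K=\{(b_ky)_k:y\in\mb R^d\}$. Otherwise, fix $i\in T$ with $b_i\ne0$. Below, $o(1)$ tends to zero as $\mc O$ shrinks.

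In Case I, $\|r_i\|=\|r_i^*\|>0$ on $\mc C$, so $\bar r_i^\top\Delta_i=o(1)\|\Delta\|$. We may thus restrict $y$ in the definition of $\mc K$ to the real line $\{y:b_iy\perp\bar r_i\}$.

In Case II, the increment of $Y_i$ is $\Delta_jg^\top+O(\|\Delta_R\|)$ for a fixed vector $g$, whose parent entry is $b_i\ne0$. The matrix $Y_i^\top Y_i$ is constant on $\mc C$, so the symmetric part of $\bar Y_i^\top\Delta_jg^\top$ is $O(\|\Delta_R\|)+o(1)\|\Delta\|$. Its Frobenius norm is at least $\|\bar Y_i^\top\Delta_j\|\|g\|/\sqrt2$, and $\bar Y_i$ is a rotation of the rank-$d$ matrix $Y_i^*$. Thus \eqref{eq:contact} holds with $\mc K=\{0\}$.

All constants are independent of $\bar r$ and $\kappa$, and there are finitely many pairs $(j,T)$.
\end{proof}

We now fix the constants. Lemma~\ref{lem:drag} will give numbers $1=A_0\le A_1\le\dots\le A_N$ that depend only on $C_0$, $N$ and $d$. Put $\eta_N=1$ and $\eta_0=0$. For $i=N,\dots,1$ in turn, set
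\begin{equation}\label{eq:const}
m_i=\frac{\varepsilon}{\Lambda(1/\eta_i)^{2}\,\Lambda(1)^{2(i-1)}},\qquad
\eta_{i-1}=\min\Big\{\eta_i,\frac{m_i}{4C_0A_N}\Big\}\quad(\text{if }i>1).
\end{equation}
Finally, take $\kappa=\min\{\eta_1,m_1/4,\dots,m_N/4\}$ and the corresponding $\Omega$.

We consider the following properties of a path, each required at almost every time of the indicated kind.
\begin{itemize}
\item $\mathsf D_i(c_i,m)$ (descent): $c_i^\top\dot r_i^i\le-m\|c_i\|$ whenever $\sigma_i>0$.
\item $\mathsf S_i$ (slowness): $\|\dot r_i\|\le\eta_i$ whenever $\sigma_i>0$.
\item $\mathsf S_i'(c_i)$: $\|\dot r_i\|\le\eta_i$ whenever $\sigma_i>0$ and $c_i\ne0$.
\item $\mathsf N_{j,k}$ (no dragging): $\|\dot r_i\|\le A_k\eta_{j-1}$ for all $i<j$, whenever $z_{>j}$ has vanished at an earlier time, $z_j\ne0$, and at most $k$ of $\sigma_1,\dots,\sigma_{j-1}$ are zero.
\end{itemize}
Note that $\mathsf S_1,\dots,\mathsf S_N$ imply $\mathsf N_{j,0}$. A path is \emph{ideal from $j$ on} if it satisfies $\mathsf D_i(z_i,m_i)$ and $\mathsf N_{i,i-1}$ for all $i\ge j$.

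\begin{Lemma}\label{lem:ideal}
There is $\tau_0>0$ such that every path that is ideal from $j$ on satisfies $z_{\ge j}(t)=0$ whenever $t\ge s+\tau_0\|z_{\ge j}(s)\|$.
\end{Lemma}

\begin{proof}
Use downward induction on $j$, enlarging $\tau_0$ at each step. We have $z_{>j}=0$ from $t_1=s+\tau_0\|z_{>j}(s)\|$ on, and $\|z_j(t_1)\|\le\|z_j(s)\|+C_0\sqrt N(t_1-s)$. The descent inequality for $z_j$ does not depend on the frame, and $z_j\ne0$ implies $\sigma_j>0$. At almost every later time with $z_j\ne0$, Lemma~\ref{lem:geom}(b) and \eqref{eq:const} give
\[
\tfrac{d}{dt}\|z_j\|\le-m_j+C_0A_N\eta_{j-1}+\kappa\le-m_j/2 .
\]
Hence $z_j$ reaches zero within time $2\|z_j(t_1)\|/m_j$ and stays there.
\end{proof}

Paths are said to converge if their frames converge and their curves converge uniformly. We use two facts about such limits.

\emph{(F1)} The property $\mathsf D_i(c_i,m)$ passes to the limit, also when the commands vary and converge uniformly. To see this, integrate the inequality over a compact interval on which the limit has $\sigma_i>0$. The commands converge uniformly there, and the bounded derivatives converge weakly.

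\emph{(F2)} The properties $\mathsf S_i$ and $\mathsf S_i'$ pass to the limit, because they are Lipschitz bounds under open conditions. For $\mathsf S_i'$, the commands may vary if they converge uniformly or have the same zeros as the limiting command. The property $\mathsf N_{j,k}$ passes to the limit of paths that are ideal from $j+1$ on. Indeed, if the limit has $z_{>j}(s)=0$ and $t_0>s$, then by Lemma~\ref{lem:ideal} all but finitely many of the paths have $z_{>j}=0$ after time $(s+t_0)/2$. The other conditions in $\mathsf N_{j,k}$ are open. The same statements hold for these properties restricted to the plateaus of one family.

In the next two lemmas, $c_i$ is a fixed command, and $c_i^\nu$ results from one operation whose scales satisfy $\sup_n\lambda_n^\nu\to0$ as $\nu\to\infty$. Paths indexed by $\nu$ converge to a limit path. Plateaus are those of the family used by the operation.

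\begin{Lemma}\label{lem:limit}
Suppose that path $\nu$ satisfies $\mathsf D_i(c_i^\nu,m)$, with $m>0$.
\begin{itemize}
\item[(a)] For an $L$-corrugation, the limit satisfies $\mathsf D_i(c_i,m/\Lambda)$. Suppose that at time $t_0$ the limit lies in plateau $n$ and has $c_i\ne0$, and let $\omega=c_i(t_0)/\|c_i(t_0)\|$. Then on a fixed neighborhood of $t_0$,
\begin{equation}\label{eq:mono}
t\mapsto\omega^\top\Psi_1\big(r_i^i(t)/\lambda_n^\nu\big)\ \text{ is nonincreasing along path $\nu$, for all large $\nu$},
\end{equation}
and the limit has $\|\dot r_i\|\le1/L$ a.e.
\item[(b)] For a ripple, the limit satisfies $\mathsf D_i(c_i,m)$. If path $\nu$ also satisfies $\mathsf S_i'(c_i^\nu)$, then the limit satisfies $\mathsf S_i$ on the plateaus.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Work on a compact interval on which the limit has $\sigma_i>0$. Along path $\nu$, put $y^\nu=\lambda_n^\nu\Psi_s(r_i^i/\lambda_n^\nu)$ in shell $n$, and $y^\nu=r_i^i$ outside the shells. This curve is Lipschitz, and $y^\nu-r_i^i\to0$ uniformly. Since $\dot s$ is uniformly bounded on the interval, $\dot y^\nu=D\Psi_s\,\dot r_i^i+o(1)$. By \eqref{eq:corr}, along path $\nu$,
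\begin{equation}\label{eq:descent}
c_i^\top\dot y^\nu=(c_i^\nu)^\top\dot r_i^i+o(1)\le-\frac m\Lambda\|c_i\|+o(1),\qquad\|\dot y^\nu\|\le\Lambda+o(1).
\end{equation}
Passing to the limit as in (F1) gives the first assertion.

On a small neighborhood of $t_0$ and for large $\nu$, the value of $c_i$ along path $\nu$ is as close to $c_i(t_0)$ as we wish. Then \eqref{eq:descent} gives $\omega^\top\dot y^\nu<0$ a.e., which proves \eqref{eq:mono}. By Lemma~\ref{lem:psi}(b), $r_i$ is displaced by less than $\lambda_n^\nu$ over each time interval of length $L\lambda_n^\nu$ in that neighborhood. The limit is therefore $(1/L)$-Lipschitz there.

(b) The commands $c_i^\nu$ converge uniformly to $c_i$, so (F1) applies. Take a compact interval on which the limit lies in plateau $n$. Where $c_i^\nu\ne0$, path $\nu$ has $\|\dot r_i\|\le\eta_i$ by hypothesis. At almost every time with $c_i^\nu=0$, the time derivative of $c_i^\nu$ vanishes. Since $\operatorname{tri}$ has slopes $\pm1$, \eqref{eq:ripple} then gives $\|\dot r_i\|=\lambda_n^\nu\|\frac d{dt}c_i\|$. The fixed command $c_i$ is locally Lipschitz, so this is at most $\eta_i$ for large $\nu$.
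\end{proof}

The next lemma controls a follower at the times when its mismatch is zero. It uses a corrugation of a different follower.

\begin{Lemma}\label{lem:drag}
Let $1\le k<j$, and let the operation be a $1$-corrugation of a command $c_j$ with the same zeros as $z_j$ on $\{\sigma_j>0\}$. Suppose that path $\nu$ is ideal from $j+1$ on and satisfies $\mathsf D_j(c_j^\nu,m)$ with $m>0$, $\mathsf S_1,\dots,\mathsf S_N$ and $\mathsf N_{j,k-1}$. Then the limit satisfies $\mathsf N_{j,k}$ on the plateaus, with a constant $A_k\ge A_{k-1}$ that depends only on $A_{k-1}$, $C_0$, $N$ and $d$.
\end{Lemma}

\begin{proof}
Write $\eta=\eta_{j-1}$. The constants $C_1,C_2,C_3$ below depend only on $A_{k-1}$, $C_0$ and $N$. Let $t_0$ be a time at which the limit meets the conditions of $\mathsf N_{j,k}$ and $\sigma_j$ lies in plateau $n$. Let $T=\{i<j:\sigma_i(t_0)=0\}$. If $|T|<k$, the bound follows from (F2), so assume $|T|=k$.

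As in (F2), $r(t_0)\in\mc C$. Apply Lemma~\ref{lem:geom}(c) at this point. There is an interval $I$ about $t_0$ on which, for all large $\nu$, path $\nu$ lies in $\mc O$, has $z_{>j}=0$, $z_j\ne0$ and $\sigma_i>0$ for $i\in R$, and satisfies \eqref{eq:mono} for follower $j$. Fix such a path and write $\lambda=\lambda_n^\nu$.

Let $Z=\{t\in I:\sigma_T(t)=0\}$. The followers in $R$ have $\|\dot r_i\|\le\eta$ throughout $I$. By $\mathsf N_{j,k-1}$, by \eqref{eq:contact} and by $\kappa\le\eta$,
\begin{equation}\label{eq:onoff}
\|\dot r_T\|\le C_1\eta\ \text{ a.e.\ off }Z,\qquad
\operatorname{dist}\big(r(t)-r(s),\mc K\big)\le C_1\eta|t-s|\ \text{ for }s,t\in Z .
\end{equation}
Let $J\subseteq I$ be a closed interval of length $\mu\lambda/\eta$, with $\mu\in(0,1]$ chosen below. We show that $r_T$ has oscillation at most $C_3\lambda$ on $J$. This is immediate from \eqref{eq:onoff} if $J\cap Z$ is empty, or if $a_T=0$ for all $a\in\mc K$.

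Otherwise, let $a$ be the unit vector of Lemma~\ref{lem:geom}(c), and let $s_0=\min(J\cap Z)$. For $t\in J$ with $t\ge s_0$, define
\[
t^-=\max\big(Z\cap[s_0,t]\big),\qquad h(t)=\frac{a_T^\top\big(r_T(t)-r_T(s_0)\big)}{\|a_T\|^2}.
\]
The function $h$ is continuous. By \eqref{eq:onoff}, $r(t^-)-r(s_0)$ is within $C_1\mu\lambda$ of a multiple of $a$, and $\|r_T(t)-r_T(t^-)\|\le C_1\mu\lambda$. Since $\|a_T\|\ge1/C_0$,
\begin{equation}\label{eq:line}
\|r(t^-)-r(s_0)-h(t)a\|\le C_2\mu\lambda .
\end{equation}
Take $\mu=\min\{1,\theta/(2\Lambda C_2)\}$, with $\theta$ and $\Lambda$ from Lemma~\ref{lem:psi} for $L=1$.

Suppose that $|h|\,\|a_j\|$ reaches $\lambda$. After replacing $a$ by $-a$ if necessary, $h\|a_j\|$ reaches $\lambda$. For $u\in[0,1]$, let $t_u$ be the first time at which $h\|a_j\|=u\lambda$. Then $t_u^-$ is nondecreasing in $u$. By \eqref{eq:line}, the point $r_j^j(t_u^-)/\lambda$ is within $C_2\mu$ of
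\[
y(u)=r_j^j(s_0)/\lambda+u\,U_j^\top a_j/\|a_j\| .
\]
By \eqref{eq:mono}, $\omega^\top\Psi_1(y(u))$ cannot rise by more than $2\Lambda C_2\mu\le\theta$. This contradicts Lemma~\ref{lem:psi}(b), since $y$ is a unit segment.

Hence $|h|\le C_0\lambda$, and \eqref{eq:onoff} and \eqref{eq:line} give the oscillation bound. Divide $I$ into such intervals $J$ and let $\nu\to\infty$. The limit then has $\|\dot r_T\|\le C_3\eta/\mu$ and $\|\dot r_i\|\le\eta$ for $i\in R$, a.e.\ on $I$. Take $A_k=\max\{A_{k-1},C_3/\mu\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $v\le\gamma$. Take $f=\gamma\omega$ for a constant unit vector $\omega$, and an arbitrarily small initial error with $\omega^\top x_1(0)<0$. Then $\omega^\top\dot x_1\le0$ under any input bounded by $v$, so tracking fails. From now on, let $v>\gamma$.

\emph{Step 1: classes of paths.} Let $m_i^{(0)}=\varepsilon$. Obtain $m_i^{(q)}$ from $m_i^{(q-1)}$ by dividing by $\Lambda(L)$ if operation $q$ is an $L$-corrugation of $c_i$, and by leaving it unchanged otherwise. Then $m_i^{(Q)}=m_i$. Assign to each operation a property, restricted to the plateaus of its family:
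\begin{itemize}
\item $\mathsf S_i'(c_i)$ to each of the two $(1/\eta_i)$-corrugations of $c_i$ in item 1 of the list;
\item $\mathsf S_i$ to each ripple of $c_i$;
\item $\mathsf N_{j,k}$ to each member of pair $(j,k)$.
\end{itemize}
The two members of a pair together give the unrestricted property. For commands $c=(c_1,\dots,c_N)$, let $\mc A_q(c)$ be the class of paths that satisfy $\mathsf D_i(c_i,m_i^{(q)})$ for all $i$, and the properties assigned to operations $1,\dots,q$. We claim:
\begin{itemize}
\item[($*$)] Let $c^\nu$ result from applying operation $q$ to $c^{(q)}$, with $\sup_n\lambda_n^\nu\to0$. Then every limit of paths in $\mc A_{q-1}(c^\nu)$ belongs to $\mc A_q(c^{(q)})$.
\end{itemize}
The descent inequalities follow from (F1) and Lemma~\ref{lem:limit}, and the earlier properties persist by (F2). The new property follows from Lemma~\ref{lem:limit} for item 1 of the list, and from Lemma~\ref{lem:drag} for item 2. The hypotheses of Lemma~\ref{lem:drag} hold because of the order of the list. All operations on followers $i>j$ precede pair $(j,k)$, so the paths are ideal from $j+1$ on. All later operations on $c_j$ are corrugations, so $c_j^{(q)}$ has the same zeros as $z_j$.

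\emph{Step 2: bad paths.} Let $\tau=C_0\tau_0$. For $l\in\mb Z$, a path on $[0,\tau2^l]$ is \emph{bad at level $l$} if
\[
\|r(0)-r^*\|\le2^l\qquad\text{and}\qquad\|r(\tau2^l)-r^*\|\ge2^{l-1}.
\]
Such paths stay within $(1+\sqrt N\tau)2^l$ of $r^*$, and they form a compact set by the Arzel\`a--Ascoli theorem. Paths in $\mc A_Q(z)$ are ideal from $1$ on. By Lemmas~\ref{lem:geom}(a) and~\ref{lem:ideal}, none of them is bad.

In Case III, choose $l_0$ so that the ball of radius $(1+\sqrt N\tau)2^{l_0}$ about $r^*$ lies in $\Omega$, and consider only levels $l\le l_0$.

In Cases I and II, we consider all levels, but enlarge the classes at levels $l>l_0$, for an $l_0$ to be chosen. At such a level we drop the properties $\mathsf N_{j,k}$, and require $\mathsf D_i$, $\mathsf S_i$ and $\mathsf S_i'$ only where $\sigma_i>2^{l/2}$. Statement ($*$) remains true for each such $l$, because the proofs of (F1), (F2) and Lemma~\ref{lem:limit} for these properties are local in time.

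The enlarged class $\mc A_Q(z)$ has no bad path when $l$ is large. Otherwise, take bad paths with $l\to\infty$ and rescale them to $2^{-l}(r(2^lt)-r^*)$, $t\in[0,\tau]$. A subsequence converges to a curve $\tilde r$. The rescaled views $2^{-l}Y_i$ converge to matrices $\tilde Y_i$, and $2^{-l}\sigma_i\to\|\tilde Y_i\|_F$. By linearity, $2^{-l}z_i$ converges to $\tilde z_i=z_i(\tilde Y_i)$, which is also the value of $z_i$ at $r^*+\tilde r$. Where $\tilde Y_i\ne0$, we obtain a.e.
\[
\tilde z_i^\top\dot{\tilde r}_i\le-m_i\|\tilde z_i\|,\qquad\|\dot{\tilde r}_i\|\le\eta_i .
\]
Where $\tilde Y_i=0$, we have $\tilde z_i=0$ and $\tilde r_i=0$, so $\dot{\tilde r}_i=0$ a.e., and both inequalities hold again. Thus $r^*+\tilde r$ is ideal from $1$ on and is bad at level $0$, a contradiction. This fixes $l_0$.

\emph{Step 3: choice of the scales.} We show by downward induction on $q$ that the scales can be chosen so that $\mc A_q(c^{(q)})$ has no bad path at any level under consideration. Step 2 gives this for $q=Q$. Assume it for $q\ge1$. By ($*$) and compactness, each level $l$ has a number $\delta_l>0$ with the following property: if all scales of operation $q$ are at most $\delta_l$, then $\mc A_{q-1}(c^{(q-1)})$ has no bad path at level $l$.

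Each shell matters for only finitely many levels. For $l\le l_0$, the mismatches along bad paths are $O(2^l)$, so these paths miss the shell when $l$ is very negative. For $l>l_0$, no condition is imposed in the shell once $2^{l/2}$ exceeds its outer radius. Choose $\lambda_n>0$ below $\delta_l$ for the finitely many levels for which shell $n$ matters. For a given level $l$, replacing the scales that do not matter by $\delta_l$ does not change which bad paths belong to the class. Hence the class has no bad path, and the induction is complete.

\emph{Step 4: the closed loop.} Apply \eqref{eq:law} with $c=c^{(0)}$. Every Filippov solution has $\|\dot p_i\|\le\gamma+i\varepsilon\le v$, and hence $\|\dot r_i\|\le1$. The parent of $i$ has speed at most $\gamma+(i-1)\varepsilon$. The law is continuous on the open set where $\sigma_i>0$ and $c_i\ne0$, so there a.e.
\[
c_i^\top\dot r_i^i=-(\gamma+i\varepsilon)\|c_i\|-c_i^\top U_i^\top\dot p_{\pi(i)}\le-\varepsilon\|c_i\| .
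\]
The inequality is trivial where $c_i=0$. Thus every piece of a solution that stays in $\Omega$ belongs to $\mc A_0(c^{(0)})$, for all frames and all admissible $f$.

Let $\|r(0)-r^*\|\le2^l$, with $l\le l_0$ in Case III. The solution stays in $\Omega$ up to time $\tau2^l$, and by Step 3 its error is then below $2^{l-1}$. Repeating this at levels $l-1,l-2,\dots$ gives $r=r^*$ at time $2\tau2^l$. The error never exceeds $(1+\sqrt N\tau)2^l$ on the way. Once $r=r^*$, the same argument applies repeatedly with any smaller $l$, so $r$ stays at $r^*$. Choosing $l$ minimal gives $r(t)=r^*$ for $t\ge4\tau\|r(0)-r^*\|$. Since $r-r^*$ and $x$ are related by a fixed invertible linear map, the theorem follows.
\end{proof}

\begin{Remark}
The graphs of \cite{Vu2020}, in which each follower senses its $d$ predecessors, are $d$-rooted: from each neighbor, go back in steps of $d$. In the plane, Assumption~\ref{as:graph} also holds for every minimally persistent graph \cite{Hendrickx2007} with two leaders. By this we mean that each follower has two neighbors, and that the underlying graph together with the edge between the leaders is minimally rigid. If the assumption failed, Menger's theorem would give a nonempty set $S$ of followers with at most one neighbor outside $S$. Then $2|S|$ distinct edges would lie on at most $|S|+1$ vertices, contrary to Laman's count.
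\end{Remark}

\begin{Remark}
The law of \cite{Vu2020} needs only each follower's own desired distances. Ours uses the same measurements, but each follower stores its whole desired view, and the gains and scales are selected off-line from $\mc G$ and $p^*$. Like a componentwise signum, the operations use the axes of the local frame, and the proof requires that these axes do not rotate.
\end{Remark}

\begin{Remark}
Theorem~\ref{thm:main} is an existence result. The scales come from a compactness argument, and the constant $C$ produced by the proof can be very large. We claim no robustness to measurement noise or delay, and no collision avoidance. We also do not claim that Assumption~\ref{as:graph} is necessary.
\end{Remark}

\section{A Cyclic Example}

Without the operations, the planar law \eqref{eq:law} is a normalized complex-Laplacian law. We show that no speed ratio makes such laws work for all generic targets, however their constant gains are chosen.

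Take followers $1,2,3$ and leaders $4,5$ in $\mb C$. Follower $i$ senses follower $i+1$ (modulo $3$) and leader $l_i$, where $l_1=l_2=4$ and $l_3=5$. This graph is minimally persistent and $2$-rooted. Put
\[
a_i=\frac{p_i^*-p_{l_i}^*}{p_{i+1}^*-p_{l_i}^*}.
\]
Every complex-linear function of the view of $i$ that vanishes at the target is a multiple of $a_ix_{i+1}-x_i$. The normalized laws that respect the speed limit are therefore
\begin{equation}\label{eq:plain}
\dot p_i=k_i\frac{a_ix_{i+1}-x_i}{|a_ix_{i+1}-x_i|},\qquad k_i\in\mb C,\quad|k_i|\le v .
\end{equation}

\begin{Theorem}\label{thm:plain}
For every $v>\gamma$, there is a nonempty open set of targets on this graph for which no law \eqref{eq:plain} solves the Problem, even locally.
\end{Theorem}

\begin{proof}
Consider the open set of targets with $|a_i|>2v/\gamma$ for all $i$. It contains $p^*=(1+\delta,\delta,\delta^2,0,1)$ for small $\delta\ne0$. A follower with $|k_i|<\gamma$ cannot keep up with the leaders, so assume $\gamma\le|k_i|\le v$, and let $f=0$.

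Let $\alpha=\max_i\arcsin\big(v/(\gamma|a_i|)\big)<\pi/6$, and let $\Phi\in(-\pi,\pi]$ be the argument of $\prod_ik_ia_i$. For $\psi\in[-\alpha,\alpha]^3$, put $\beta=(\Phi+\psi_1+\psi_2+\psi_3)/3$, so that $|\beta|<\pi/2$. Define
\[
X_i=|k_i|\cos\beta\;e^{\mathrm i\vartheta_i},\qquad\vartheta_1=0,\qquad\vartheta_{i+1}=\vartheta_i+\beta-\arg(k_ia_i)-\psi_i .
\]
The recursion closes up modulo $2\pi$. The map $\psi\mapsto\big(\arg(1-X_i/(a_iX_{i+1}))\big)_{i}$ is continuous and sends $[-\alpha,\alpha]^3$ into itself. By Brouwer's theorem, it has a fixed point.

At a fixed point, the curves $x_i(t)=X_i\,t^{1+\mathrm i\tan\beta}$ solve \eqref{eq:plain} for $t>0$, because both sides equal $|k_i|e^{\mathrm i(\vartheta_i+\beta)}t^{\mathrm i\tan\beta}$. This solution tends to the target as $t\to0$ and is unbounded as $t\to\infty$.
\end{proof}

For the generic targets in this open set, Theorem~\ref{thm:main} gives global finite-time tracking from the same measurements at every speed above $\gamma$.

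\section{Conclusions}

For generic formations in which each follower has disjoint paths to all leaders, exact tracking of an unknown bounded velocity requires only that the followers be strictly faster than the leaders. This holds with directed cycles, and without memory, communication or aligned frames. The result is global in the plane with two leaders and in any dimension with $d+1$ leaders, and it is local for $d\ge3$ with $d$ leaders. We leave open whether the last case can be made global at the same speed, and what the best trade-off is between the speed margin, the settling time and the tolerance to noise.

\begin{thebibliography}{99}

\bibitem{Oh2015} K.-K. Oh, M.-C. Park, and H.-S. Ahn, ``A survey of multi-agent formation control,'' \emph{Automatica}, vol.~53, 2015.

\bibitem{Rozenheck2015} O. Rozenheck, S. Zhao, and D. Zelazo, ``A proportional-integral controller for distance-based formation tracking,'' in \emph{Proc. European Control Conference}, 2015.

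\bibitem{Cao2012} Y. Cao and W. Ren, ``Distributed coordinated tracking with reduced interaction via a variable structure approach,'' \emph{IEEE Trans. Automatic Control}, vol.~57, no.~1, 2012.

\bibitem{Vu2020} D. V. Vu, M. H. Trinh, and H.-S. Ahn, ``Distance-based formation tracking with unknown bounded reference velocity,'' arXiv:2003.14353, 2020.

\bibitem{Trinh2021} M. H. Trinh and H.-S. Ahn, ``Finite-time bearing-based maneuver of acyclic leader-follower formations,'' arXiv:2106.00951, 2021.

\bibitem{Theran2026} L. Theran, D. Zelazo, S. Dewar, and B. Schulze, ``Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing,'' arXiv:2609.13423, 2026.

\bibitem{Yu2009} C. Yu, B. D. O. Anderson, S. Dasgupta, and B. Fidan, ``Control of minimally persistent formations in the plane,'' \emph{SIAM J. Control and Optimization}, vol.~48, no.~1, 2009.

\bibitem{Lin2013} Z. Lin, W. Ding, G. Yan, C. Yu, and A. Giua, ``Leader--follower formation via complex Laplacian,'' \emph{Automatica}, vol.~49, no.~6, 2013.

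\bibitem{Lin2016} Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, ``Necessary and sufficient graphical conditions for affine formation control,'' \emph{IEEE Trans. Automatic Control}, vol.~61, no.~10, 2016.

\bibitem{Fisher1958} M. E. Fisher and A. T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philosophical Society}, vol.~54, 1958.

\bibitem{Utkin1992} V. I. Utkin, \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

\bibitem{Zhao2018} S. Zhao, ``Affine formation maneuver control of multiagent systems,'' \emph{IEEE Trans. Automatic Control}, vol.~63, no.~12, 2018.

\bibitem{Fang2023} X. Fang and L. Xie, ``Distributed formation maneuver control using complex Laplacian,'' arXiv:2312.04198, 2023.

\bibitem{Zhao2026} J. Zhao, Y. Wu, and H. Garcia de Marina, ``Almost-global planar formation control on any connected graph without a common orientation,'' arXiv:2611.27595, 2026.

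\bibitem{Nash1954} J. Nash, ``$C^1$ isometric imbeddings,'' \emph{Annals of Mathematics}, vol.~60, 1954.

\bibitem{Linial1988} N. Linial, L. Lov\'asz, and A. Wigderson, ``Rubber bands, convex embeddings and graph connectivity,'' \emph{Combinatorica}, vol.~8, 1988.

\bibitem{Cheriyan1994} J. Cheriyan and J. H. Reif, ``Directed $s$-$t$ numberings, rubber bands, and testing digraph $k$-vertex connectivity,'' \emph{Combinatorica}, vol.~14, 1994.

\bibitem{Filippov1988} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{Hendrickx2007} J. M. Hendrickx, B. D. O. Anderson, J.-C. Delvenne, and V. D. Blondel, ``Directed graphs for the analysis of rigidity and persistence in autonomous agent systems,'' \emph{Int. J. Robust and Nonlinear Control}, vol.~17, 2007.

\end{thebibliography}
\end{document}
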